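# The Limits of Simplicity Bias: Sharpness Minimization with One Extra Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima are often expected to be simple. Gatmiry, Li, Reddi and Jegelka proved this for a class of two-layer networks: on $n\le d$ linearly independent inputs in $\mathbb R^d$, the flattest interpolant has rank-one features, and label noise SGD finds it. We show that a single linear dependency among the inputs overturns both conclusions. For every odd activation in their class, every large enough fixed width, and $n=d+1$ random inputs in high dimension, every flattest interpolant has *full rank*. Its neurons lie asymptotically at the vertices of a regular simplex, whose side we compute. The same data admit many rank-two interpolants that attract label noise SGD but are not flattest. When $d\gg n$, merely centering the inputs can raise the numerical rank of the flattest network from one to a constant fraction of the width. Finally, adding one point to an orthonormal dataset makes sharpness minimization strongly NP-hard, although interpolation remains easy.

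## 1 Introduction

Trained neural networks tend to have low-rank features (Huh et al., 2021). Label noise SGD, which adds fresh noise to the labels at each step, drifts along the set of zero loss so as to reduce the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). It is tempting to regard the second phenomenon as the cause of the first.

Gatmiry et al. (2024) made this precise for the loss
$$\mathcal L(\theta)=\sum_{i=1}^n\Big(\sum_{j=1}^m\phi(\theta_j^\top x_i)-y_i\Big)^2,\qquad \phi'>0,\quad\phi'''>0. \tag{1}$$
For linearly independent inputs, they showed that every stationary point of the sharpness among interpolants is a global minimizer, at which all neurons compute the same feature. Under a further condition on $\phi$, label noise SGD converges to such a point from every initialization.

They left the regime $n>d$ open. Their experiments suggest that the picture degrades gently there: with $d=5$ and $n=6$ they observe rank two, and with more samples they observe clusters of neurons. This raises two questions.

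> *(1) Do the flattest networks stay low rank when there are slightly more samples than dimensions?*
>
> *(2) Can label noise SGD, or any efficient algorithm, still be guaranteed to find them?*

We answer both in the negative, already for one linear dependency.

| Results | Assumptions | Basic Description |
|---|---|---|
| Theorem 3.4 | random inputs, $n=d+1$ | every flattest interpolant has rank $m$ |
| Theorem 3.5 | centered inputs, unbalanced labels | every flattest interpolant has numerical rank $\Omega(m)$ |
| Theorem 3.6 | random inputs, $n=d+1$ | spurious rank-two minimizers attract label noise SGD |
| Theorem 3.7 | orthonormal inputs plus one point, $\phi=z^3+z$ | minimizing sharpness is strongly NP-hard |

*Table 1: Summary of results.*

The following is a consequence of Theorems 3.4 and 3.6.

**Theorem 1.1 (From rank one to full rank).** *Fix an activation satisfying Assumption 3.1 and a sufficiently large width $m$. Draw $n=d+1$ inputs uniformly from the unit sphere, and label each by the sign of its first coordinate. With probability tending to one as $d\to\infty$:*

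1. *the feature matrix $(\theta_j^\top x_i)$ of every flattest interpolant has rank $m$;*
2. *the distances between its rows tend to infinity and agree up to a factor $1+o(1)$;*
3. *from a nonempty open set of initializations, label noise SGD with vanishing step size converges to a rank-two interpolant that is not flattest.*

If any one sample is deleted, the flattest interpolants have rank one again. We add two complementary results.

- **Complexity bias in high dimension.** Subtracting the empirical mean creates one linear dependency, however large $d$ is. For unbalanced labels, the flattest feature matrix then cannot even be approximated by a matrix of rank $o(m)$.
- **A computational barrier.** One dependency suffices to encode 3-Partition in the flattest network, at any sufficiently large polynomial width.

The mechanism is the same throughout. A dependency generally prevents identical neurons from fitting the labels. The flattest remedy is to create *spikes*, where a neuron responds strongly to an individual training point. Each neuron must respect the dependency separately, and this favors sharing the spikes among all neurons.

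## 2 Related Work

**Flatness and simplicity.** The closest work is Gatmiry et al. (2024), whose model and sharpness measure we use. Andriushchenko et al. (2023) observe that sharpness-aware minimization lowers feature rank. Vardhan et al. (2026) prove generalization bounds for the flattest homogeneous networks on multi-index data. Liang et al. (2026) show that noisy SGD with weight decay collapses infinitely wide ReLU networks to finitely many directions.

On the negative side, Wen et al. (2023) construct flattest ReLU networks with biases that memorize, and Timor et al. (2023) show that gradient flow on ReLU networks need not minimize rank. Our rank bounds apply to *every* flattest interpolant, on typical data, one sample away from a regime where rank one is a theorem. We are not aware of an earlier result of this kind.

**Hardness.** Celentano et al. (2021) prove NP-hardness of minimum $\mathcal F_1$-norm interpolation. Ge et al. (2011) reduce 3-Partition to concave $\ell_p$ minimization. Our reduction shares their idea of forcing binary variables through a nonconvex penalty. Here the penalty has to come from the Hessian trace, with only one extra data point available.

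**Techniques.** Part of Lemma 4.1 is a strict form of the half-convex Jensen inequality of Cîrtoaje and Baiesu (2011). Appendix B uses the principle that separable nonconvex problems have small duality gaps (Aubin and Ekeland, 1976), and a classical rearrangement for balancing row sums (see Coffman and Yannakakis, 1984).

## 3 Main Results

**Problem Setup.** The inputs are unit vectors, the columns of $X\in\mathbb R^{d\times n}$. The feature matrix $Z\in\mathbb R^{m\times n}$ has entries $z_{ji}=\theta_j^\top x_i$, and the outputs are $f_i(\theta)=\sum_j\phi(z_{ji})$. Differentiating (1) gives
$$\operatorname{Tr}D^2\mathcal L=2S+2\sum_i(f_i-y_i)\sum_j\phi''(z_{ji}),\qquad S=\sum_{i,j}\phi'(z_{ji})^2. \tag{2}$$
On the set of interpolants $\mathcal M=\{\mathcal L=0\}$ the trace is therefore $2S$. We call $S$ the sharpness and write $S_*=\min_{\mathcal M}S$. The minimum is attained whenever $\mathcal M\neq\emptyset$, since $S$ is coercive in $Z$ under the following standing assumption.

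**Assumption 3.1 (Activation).** $\phi$ is smooth and odd, with $\phi'\ge\varrho_1>0$ and $\phi'''\ge\varrho_2>0$.

This is the activation assumption of Gatmiry et al. together with oddness. It covers $z^3+\nu z$ for $\nu>0$, and $\sinh z$.

### 3.1 Characterization of the Flattest Networks

Put $b=\phi^{-1}(1/m)$ and $\omega=\phi''/(2\phi'^2\phi''')$. The latter is the ratio bounded by the $\beta$-normality condition of Gatmiry et al.

**Assumption 3.2 (Width).** $m\ge3$, and $\omega'>0$ on $[0,b]$.

Since $\omega'(0)>0$, this holds for all large $m$. For $\phi=z^3+z$ it holds for every $m\ge3$, because $\omega'>0$ on $[0,1/3)$ and $\phi(1/3)>1/3$.

**Assumption 3.3 (One extra sample).** $n=d+1$ and $x_i=\xi_i/\|\xi_i\|$, with independent $\xi_i\sim N(0,I_d)$. The labels lie in $\{\pm1\}$. The labels and the first coordinates of the $\xi_i$ are jointly independent of the remaining coordinates.

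This allows fixed labels, random labels, and halfspace labels with or without noise. Let $\chi=\min_w\|X^\top w-y\|^2$. Lemma A.2 shows that $\chi$ and $1/\chi$ are bounded in probability.

**Theorem 3.4 (The flattest network is a regular simplex).** *Fix $\phi$ and $m$, and suppose Assumptions 3.1–3.3 hold. There is $\kappa=\kappa(\phi,m)>0$ with the following property. Let $\epsilon_d\to0$. With probability tending to one, $\mathcal M\ne\emptyset$, and every $\theta\in\mathcal M$ with $S(\theta)\le S_*+\epsilon_d$ satisfies $\operatorname{rank}Z=m$ and*
$$\|X^\top(\theta_j-\theta_k)\|^2=(\kappa+o(1))\sqrt{\chi d/\log d}\qquad\text{for all }j\ne k.$$

The constant $\kappa$ is given in (10). In this theorem the width is fixed, and the mean of the neurons still accounts for most of $\|Z\|_F$. The next theorem has neither limitation.

**Theorem 3.5 (Centered inputs).** *For each $\alpha>0$ there are $c,m_0>0$, depending only on $\phi$ and $\alpha$, such that the following holds for $m_0\le m\le n$. Suppose that $\ker X$ is spanned by a vector $a\in[1-1/m,1]^n$, and that $y\in\{\pm1\}^n$ satisfies $|\sum_iy_i|\ge\alpha n$. Then $\mathcal M\ne\emptyset$, and every $\theta\in\mathcal M$ with $S(\theta)\le S_*+n/m$ satisfies*
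$$\|Z-Y\|_F\ge c\|Z\|_F\qquad\text{whenever }\operatorname{rank}Y\le cm.$$
*If each label occurs at least twice, there is nevertheless an interpolant with at most two nonzero neurons.*

For example, take $n$ standard Gaussian vectors in dimension $d\ge\max\{n,Cm^2\log n\}$. If we normalize them, the flattest network has rank one. If we first subtract their mean $\bar\xi$, then $\ker X$ is spanned by $(\|\xi_i-\bar\xi\|)_i$. By concentration of Gaussian norms, a multiple of this vector lies in $[1-1/m,1]^n$ with probability at least $1-1/n$, and Theorem 3.5 applies.

### 3.2 Barriers to Convergence

**Theorem 3.6 (Spurious minimizers of rank two).** *Suppose Assumptions 3.1 and 3.3 hold, and fix $m\ge m_0(\phi)$. There is $c=c(\phi,m)>0$ such that, with probability tending to one, at least $\exp(c\sqrt{\chi d\log d})$ points $\theta\in\mathcal M$ have all of the following properties:*

1. *there are exactly two distinct neurons, and $\operatorname{rank}Z=2$;*
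2. *$Df(\theta)$ has rank $n$, and $\theta$ is a local minimizer of $S$ on $\mathcal M$ with positive definite Riemannian Hessian;*
3. *$S(\theta)\ge S_*+c\sqrt{\chi d/\log d}$.*

To pass to SGD, we use Theorem 4.6 of Li et al. (2022), as specialized in Theorem A.3 of Gatmiry et al. Let $\Gamma$ be a manifold of interpolants on which the rank of $D^2\mathcal L$ equals the codimension. Let $U$ be an open neighborhood from which gradient flow on $\mathcal L$ converges to $\Gamma$. Given $\theta_0\in U$, start the Riemannian gradient flow of the sharpness at the limit of that flow, and suppose it stays in $U$ for all time. Run label noise SGD from $\theta_0$ with step size $\eta$ and noise variance $\sigma^2$. As $\eta\to0$, iterate $\lfloor s/(\eta\sigma)^2\rfloor$ converges in probability to the sharpness flow at time $s$, up to a constant rescaling of time.

Property 2 gives these hypotheses near each of our minimizers, and makes the minimizer asymptotically stable. This proves part 3 of Theorem 1.1.

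**Theorem 3.7 (Hardness).** *Let $\phi=z^3+z$. Consider datasets with rational labels whose inputs are $e_1,\dots,e_d$ and one rational unit vector. Unless $\mathsf P=\mathsf{NP}$, no algorithm running in time polynomial in the input length, $m$ and $1/\epsilon$ always finds $\theta$ with*
$$\mathcal L(\theta)\le\epsilon,\qquad \operatorname{Tr}D^2\mathcal L(\theta)\le\min_{\mathcal M}\operatorname{Tr}D^2\mathcal L+\epsilon .$$
*This remains true if $m\ge n^C$ for any fixed $C$, and the data are interpolated by an explicit network with four neurons.*

These two inequalities are the guarantees that Gatmiry et al. prove for label noise SGD on independent inputs.

## 4 Proof Sketches

This section proves the main structural lemma and explains its use. The complete proofs of the theorems are in the appendices.

### 4.1 Additional Notation

Scalar functions, and division, act on vectors entrywise. We write $\Pi=I-\mathbf 1\mathbf 1^\top/m$, and $z_i$ for the $i$th column of $Z$. Define
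$$\psi=\phi^{-1},\qquad g=(\phi'\circ\psi)^2,\qquad H_t=g+t\psi .$$
At $u=\phi(z)$,
$$H_t'(u)=2\phi''(z)+\frac t{\phi'(z)},\qquad H_t''(u)=\frac{2\phi'''(z)}{\phi'(z)}\big(1-t\omega(z)\big). \tag{3}$$
The functions $\phi''$ and $\omega$ have the sign of $z$, and $\phi'$ is strictly increasing in $|z|$.

If $a$ spans $\ker X$, the possible feature matrices are exactly those with $Za=0$. Choose the sign of $a$ so that $T=a^\top y\ge0$. Negating a triple $(x_i,y_i,a_i)$ only negates a column of $Z$, so we may also assume that all $a_i\ge0$. Note that $\chi=T^2/\|a\|^2$.

For $y=\pm1$, let $\mathcal C_y=\{z\in\mathbb R^m:\sum_j\phi(z_j)=y\}$. Its only constant vector is $yb\mathbf 1$. On $\mathcal C_y$ define the *excess sharpness*, the *gain*, and their Lagrangian:
$$E(z)=\sum_j\phi'(z_j)^2-m\phi'(b)^2,\qquad G(z)=myb-\sum_jz_j,\qquad\Lambda_t=E-tG .$$
Equivalently, $\Lambda_t(z)=\sum_jH_t(\phi(z_j))-mH_t(y/m)$. Since $g''>0$, we have $E(z)\ge c\|z-yb\mathbf 1\|^2$ on bounded subsets of $\mathcal C_y$.

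Every interpolant satisfies $\sum_ia_iG(z_i)=mbT$. Hence, for every $\lambda$,
$$S=mn\phi'(b)^2+\lambda mbT+\sum_i\Lambda_{\lambda a_i}(z_i). \tag{4}$$

### 4.2 Proof Sketch of Theorem 3.4

As $t$ increases, the constant column eventually stops minimizing $\Lambda_t$. At that moment exactly one neuron separates from the others.

**Lemma 4.1 (The first instability is a single spike).** *Under Assumptions 3.1 and 3.2, there are $0<t_+<t_-$ and $p>|q|$ such that:*

1. *$\Lambda_{t_+}\ge0$ on $\mathcal C_1$, and $\Lambda_{t_-}\ge0$ on $\mathcal C_{-1}$;*
2. *on the zero set of $\Lambda_{t_+}$ in $\mathcal C_1$, the maximum $G_*$ of $G$ is positive, and it is attained exactly at the vectors $\zeta_j=q\mathbf 1+(p-q)e_j$, $j\in[m]$.*

*Proof.* The set of $t\ge0$ with $\Lambda_t\ge0$ on $\mathcal C_1$ is a closed interval containing $0$. Let $t_+$ be its right endpoint.

At $t=1/\omega(b)$, (3) gives $H_t''(1/m)=0$ and $H_t'''(1/m)<0$. Take $\phi(z)=\mathbf 1/m+\varepsilon(m-1,-1,\dots,-1)$. Then
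$$\Lambda_t(z)=\tfrac16H_t'''(1/m)\big((m-1)^3-(m-1)\big)\varepsilon^3+O(\varepsilon^4),$$
which is negative for small $\varepsilon>0$. So $t_+<1/\omega(b)$. By (3), there is $\rho>1/m$ such that $H_t''>0$ on $(-\infty,\rho]$ for all $t$ from $0$ to slightly beyond $t_+$.

We use the following observation.

$(*)$ If $0\le t\le t_+$ and $\Lambda_t>0$ at all nonconstant points of $\mathcal C_y$, then $\Lambda_{t'}\ge0$ on $\mathcal C_y$ for some $t'>t$.

Near the constant vector, this is Jensen's inequality. Far away, it holds because $E$ grows at least quartically and $G$ at most linearly. On the remaining compact set, it follows by continuity.

By $(*)$, we have $t_+>0$, and $\Lambda_{t_+}$ has a nonconstant zero in $\mathcal C_1$.

Write $H=H_{t_+}$. For $u>\rho$ and $y\in[-1,1]$, let
$$\ell(u,y)=H(u)+(m-1)H\Big(\frac{y-u}{m-1}\Big)-mH(y/m).$$
Then $\partial_y\ell=H'(\frac{y-u}{m-1})-H'(y/m)<0$, so $\ell(u,-1)>\ell(u,1)\ge0$.

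Let $z\in\mathcal C_y$ be nonconstant, and let $u_1,\dots,u_k$ be the entries of $\phi(z)$ that exceed $\rho$. Necessarily $k<m$. If $k=0$, Jensen's inequality gives $\Lambda_{t_+}(z)>0$. Otherwise put $\bar u=y/m$, $D_l=u_l-\bar u>0$ and $D=\sum_lD_l$. The slope $h(x)=(H(\bar u-x)-H(\bar u))/x$ is strictly increasing for $x>0$. Applying Jensen's inequality to the other $m-k$ entries gives
$$\Lambda_{t_+}(z)\ge\sum_{l\le k}\Big[H(u_l)-H(\bar u)+D_l\,h\Big(\frac D{m-k}\Big)\Big]\ge\sum_{l\le k}\ell(u_l,y).$$
The second inequality uses $D/(m-k)\ge D_l/(m-1)$, and is strict if $k\ge2$.

For $y=-1$ the right side is positive, so $(*)$ supplies $t_-$. For $y=1$, a nonconstant zero must have $k=1$ and all other entries equal. It is thus a permutation of $(p,q,\dots,q)$, where $p>b$ and $\phi(p)+(m-1)\phi(q)=1$. These relations imply $p>|q|$. Along this one-parameter family,
$$dG/dp=\phi'(p)/\phi'(q)-1>0. \tag{5}$$
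The zero set is compact, and its largest value of $p$ gives part 2. ∎

For random inputs, the $a_i$ behave like absolute values of Gaussians, and $T\asymp\sqrt n$. At the best multiplier $\lambda$ in (4), about $\sqrt{n/\log n}$ columns cross the threshold $t_+$. Gaussian tails are steep, so almost all of them cross it only barely and are close to some $\zeta_j$. Sharing these spikes unevenly among the neurons would force the other columns to compensate, at a cost bounded away from zero. Every neuron therefore receives the same share, which gives the regular simplex.

### 4.3 Proof Sketch of Theorems 3.5–3.7

For centered inputs, the flattest network needs $\Theta(n)$ spikes. Most of them lie in columns with $O(1)$ spikes and rows with $O(n/m)$ spikes, and such a matrix has $\Omega(m)$ large singular values.

For Theorem 3.6 we give all spikes to one neuron. We then certify local optimality with a locally strongly convex Lagrangian.

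For Theorem 3.7, adding multiples of the constraints turns the sharpness into a sum of double-well quartics. Each entry must choose a well, and $Za=0$ becomes a subset-sum equation for every neuron.

## 5 Conclusion

Linear independence is a sharp boundary for the simplicity bias of sharpness minimization in this model. With one more random sample, the flattest network has the largest possible rank, and rank-two networks appear as spurious local minimizers. In the worst case, the flattest network is also intractable to find.

Our results do not determine which local minimizer label noise SGD selects from a random initialization. For uncentered random inputs, they also leave open the rank of the flattest network when the width grows polynomially with $d$.

## A Auxiliary Lemmas

The first lemma is a standard quantitative implicit function theorem.

**Lemma A.1 (Repairing a residual).** *Let $\Psi$ be $C^1$ on the ball of radius $r$, with $\Psi(0)=0$. Suppose that $JJ^\top\succeq\sigma^2I$ and $\|D\Psi-J\|\le\sigma/2$ on the ball. If $\|w\|\le\sigma r/2$, then $\Psi(\xi)=w$ has a solution with $\|\xi\|\le2\|w\|/\sigma$.*

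*Proof.* Let $J^+$ be the pseudoinverse. The map $v\mapsto v+w-\Psi(J^+v)$ is a $\frac12$-contraction of the ball of radius $2\|w\|$ into itself. Take $\xi=J^+v$ at its fixed point. ∎

Let $\bar\Phi$ denote the standard Gaussian upper tail.

**Lemma A.2 (The random dependency).** *Under Assumption 3.3, $\chi$ and $1/\chi$ are bounded in probability. With probability tending to one, $\ker X$ is spanned by a vector $a$ with $\|a\|^2=(1+o(1))n$ and $\|a\|_\infty\le1.5\sqrt{\log n}$, such that*
$$\#\{i:\pm a_iy_i>s\}=(1+o(1))\,n\bar\Phi(s)\quad\text{uniformly for }0\le s\le\sqrt{1.5\log n}. \tag{6}$$

*Proof.* Let $r$ be the first row of $\Xi=(\xi_1|\cdots|\xi_n)$, and let $\Xi'$ consist of the other rows. Given $(r,y)$, the kernel of $\Xi$ is a uniformly random line in $r^\perp$. After enlarging the probability space, it is spanned by $a'=P_{r^\perp}\gamma$, where $\gamma\sim N(0,I_n)$ is independent of $(r,y)$. The vector with entries $a_i=a_i'\|\xi_i\|/\sqrt d$ spans $\ker X$.

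Put $v_i=y_i(\|\xi_i\|/\sqrt d-1)$. Gaussian concentration gives $\mathbb E\|v\|_\infty^2=O(\log n/n)$ and $\|a'-\gamma\|_\infty=O_P(\sqrt{\log n/n})$. Thus $\|a-\gamma\|_\infty=O_P(\log n/\sqrt n)$, and the norm bounds follow.

The $\gamma_iy_i$ are independent standard Gaussians, and $n\bar\Phi(s)\ge n^{1/4-o(1)}$ in the range of (6). Chernoff bounds on a grid of mesh $n^{-1/3}$ give (6), because shifting $s$ by $O(n^{-1/3})$ changes $\bar\Phi(s)$ by a factor $1+o(1)$.

Finally, $a^\top y=a'^\top y+a'^\top v$. Given $(r,y)$, the first term is a centered Gaussian. Its variance lies between $n-\|r\|_1^2/\|r\|^2=(1-2/\pi+o_P(1))n$ and $n$.

For the second term, let $P$ be the projection onto the plane $\ker\Xi'$, which contains $a'$. Flipping the signs of columns of $\Xi'$ preserves the joint law, fixes $v$, and conjugates $P$ by the sign matrix. Therefore
$$\mathbb E\|Pv\|^2=\mathbb E\sum_iP_{ii}v_i^2=O(\log n/n).$$
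It follows that $a'^\top v=O_P(\sqrt{\log n})$, which proves the claim about $\chi$. ∎

In Appendices B and D we work along an arbitrary deterministic sequence of datasets that satisfy these estimates and have $\chi\asymp1$. By Lemma A.2, this suffices for the statements in probability. We normalize signs as in Section 4.1. Then $T\asymp\sqrt n$, and (6) counts the indices with $y_i=\pm1$ and $a_i>s$.

## B Proof of Theorem 3.4

Write $t_{\pm1}=t_\pm$ and $e_y(t)=\min_{\mathcal C_y}\Lambda_t\le0$. For $0\le t\le2t_+$, the sets $\{\Lambda_t\le1\}$ are uniformly bounded. For $t>0$, every minimizer has $G\ge E/t\ge0$. Lemma 4.1 gives
$$\Lambda_t(z)\ge(1-t/t_y)E(z)\qquad(0\le t\le t_y,\ z\in\mathcal C_y), \tag{7}$$
and comparison with $\zeta_1$ gives
$$\Lambda_t(z)-e_1(t)\ge\Lambda_{t_+}(z)+(t-t_+)(G_*-G(z))\qquad(z\in\mathcal C_1). \tag{8}$$
Thus the only minimizer for $t<t_y$ is constant. For $y=1$ and $t>t_+$, every minimizer has $G\ge G_*$.

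**Step 1: the multiplier.** The function $\lambda mbT+\sum_ie_{y_i}(\lambda a_i)$ is concave in $\lambda$. By Danskin's theorem, each one-sided derivative equals $mbT-\sum_ia_iG(z_i)$ for some choice of minimizers $z_i$. Write $\lambda=t_+/\tau$.

- If $\tau^2=1.1\log n$, only $O(n^{0.45})$ minimizers are nonconstant, so the derivatives are positive.
- If $\tau^2=0.9\log n$, at least $n^{0.55-o(1)}$ columns have $a_i>\tau$ and gain at least $G_*$, so the derivatives are negative.

Fix a maximizer $\lambda$, for which $\tau^2\in[0.9\log n,1.1\log n]$. Put $t_i=\lambda a_i\le2t_+$, and define the *defect*
$$\Delta_i=\Lambda_{t_i}(z_i)-e_{y_i}(t_i)\ge0,\qquad\Delta=\sum_i\Delta_i .$$
By (4), $S-\Delta$ is constant on $\mathcal M$.

**Step 2: classifying the columns.** Put $N=n\bar\Phi(\tau)\ge n^{0.44}$, $\delta=(\log n)^{-2}$ and $\delta'=(\log n)^{-1/2}$. Define
$$A_\pm=\{i:y_i=\pm1,\ 1+\delta<a_i/\tau\le1+\delta'\},\qquad B=\{i:t_i\le(1-\delta)t_{y_i}\}.$$
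Since $t_->t_+$, the set $B$ eventually contains every $i$ with $y_i=-1$ and $a_i/\tau\le1+\delta'$. We have $\delta\tau^2\to0$ and $\delta'\tau^2\to\infty$. So (6) shows that $|A_\pm|=(1+o(1))N$, and that only $o(N)$ indices lie outside $A_+\cup B$.

If $i\in A_+$ and $\Delta_i\le\delta^2$, then (8) gives $\Lambda_{t_+}(z_i)=O(\delta')$ and $G(z_i)\ge G_*-\delta/t_+$. By compactness and Lemma 4.1, uniformly over such $i$,
$$z_i=\zeta_j+o(1)\quad\text{for some }j. \tag{9}$$

**Step 3: an interpolant with defect $o(1)$.** At the maximizer, the left derivative is nonnegative and the right derivative is nonpositive. Switch from one corresponding choice of minimizers to the other, one column at a time. Each switch changes $\sum_ia_iG(z_i)$ by $O(\tau)$. We obtain a matrix $Z^*$ of minimizers with
$$\mathbf 1^\top Z^*a=mbT-\sum_ia_iG(z_i^*)=O(\tau).$$

Next permute the entries within each column in turn, ordering $z_i^*$ oppositely to the partial sum $\sum_{l<i}a_lz_l^*$. When two vectors are oppositely ordered, the range (maximum minus minimum) of their sum is at most the larger of their ranges. Hence $\|Z^*a\|=O(\tau)$, and the defect is still zero.

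Let $L=\lfloor N/(2m)\rfloor$. By (9), there are $L$ columns in $A_+$ close to the same $\zeta_j$. Choose also $L$ columns in $A_-$, all of which equal $-b\mathbf 1$. For $\xi,\xi'\in\mathbf 1^\perp$, replace each column of the first group by $\psi(\phi(z_i^*)+\xi)$, and each column of the second by $\psi(\phi(z_i^*)+\xi')$. These replacements stay in $\mathcal C_{y_i}$.

Let $\Psi(\xi,\xi')$ be the resulting change in $Za$, divided by $\tau L$. Its derivative is within $o(1)+O(\|\xi\|+\|\xi'\|)$ of
$$J(\xi,\xi')=\xi/\phi'(\zeta_j)+\xi'/\phi'(b).$$
The range of $J$ is $\phi'(\zeta_j)^\perp+\mathbf 1^\perp$, which is $\mathbb R^m$ because $p>|q|$. By Lemma A.1, we can make $Za=0$ with $\xi,\xi'=O(1/L)$. Each modified column started at a minimizer, so its defect is $O(L^{-2})$. The resulting interpolant has $\Delta=O(1/L)=o(1)$.

**Step 4: the shape of a nearly flattest interpolant.** Let $S(\theta)\le S_*+\epsilon_d$. Then $\Delta=o(1)$ by Step 3, and all columns are uniformly bounded. Write $v_i=z_i-y_ib\mathbf 1$.

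For $i\in B$, put $\beta_i=1-t_i/t_{y_i}\ge\delta$. By (7), $\sum_B\beta_i\|v_i\|^2=o(1)$. We have $\beta_i\ge1/2$ when $a_i\le\tau/2$, and by (6) there are only $O(n^{0.9})$ other indices. Thus $\sum_Ba_i^2/\beta_i=O(n)$. Using Cauchy–Schwarz for the first estimate,
$$\Big\|\sum_{i\in B}a_iv_i\Big\|=o(\sqrt n),\qquad\sum_{i\in B}\|v_i\|^2=o(N).$$

All but $\delta^{-2}=o(N)$ columns in $A_+$ satisfy (9). Let $N_j$ count those close to $\zeta_j$. The equation $Za=0$ becomes
$$0=bT\mathbf 1+\tau\sum_jN_j(\zeta_j-b\mathbf 1)+o(\tau N+\sqrt n).$$
Summing its coordinates gives $\tau NG_*=(1+o(1))mbT$. Subtracting pairs of coordinates then gives $N_j=(1+o(1))N/m$ for every $j$.

In particular $n\bar\Phi(\tau)=n^{1/2+o(1)}$, so $\tau=(1+o(1))\sqrt{\log n}$. The squared distance between rows $j$ and $k$ is $(p-q)^2(N_j+N_k)+o(N)$. Since $T=(1+o(1))\sqrt{\chi n}$, this is the claimed formula with
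$$\kappa=2b(p-q)^2/G_*. \tag{10}$$

Finally, some column is $\pm b\mathbf 1+o(1)$, and for each $j$ some column is $\zeta_j+o(1)$. The vectors $\mathbf 1,\zeta_1,\dots,\zeta_{m-1}$ form a basis, so $\operatorname{rank}Z=m$. ∎

## C Proof of Theorem 3.5

Constants here depend only on $\phi$ and $\alpha$. After negating $(\theta,y)$ if necessary, we have $\alpha n/2\le T\le n$ for large $m$.

Let $E_0(z)=\phi'(z)^2-\phi'(0)^2$, which is at least $\varrho_1\varrho_2z^2$. Let $G_0(z)=\phi(z)/\phi'(0)-z$. This function is odd, has positive derivative away from $0$, and is $O(|z|^3)$ near $0$.

The ratio $E_0/G_0$ tends to infinity as $z\downarrow0$. It also does so as $z\to\infty$, because $g'\to\infty$. Let $t_0>0$ be its minimum on $(0,\infty)$, attained at $p_*$, and put $W=E_0-t_0G_0\ge0$. Choose a compact interval $K\subset(0,\infty)$ whose interior contains all positive zeros of $W$. Then
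$$W(z)\ge c\,(z^2+|G_0(z)|)\qquad(z\notin K). \tag{11}$$
Every interpolant satisfies
$$\sum_{i,j}a_iG_0(z_{ji})=T/\phi'(0). \tag{12}$$
Hence, on $\mathcal M$, the sharpness differs by a constant from
$$\Delta=\sum_{i,j}\big[a_iW(z_{ji})+(1-a_i)E_0(z_{ji})\big].$$

**Step 1: an interpolant with $\Delta=O(n/m)$.** Choose integers $0\le k_i\le C$ with $G_0(p_*)\sum_ia_ik_i=T/\phi'(0)+O(1)$. Assigning rows cyclically gives $B\in\{0,1\}^{m\times n}$ with column sums $k_i$ and row sums $O(n/m)$. For $p$ near $p_*$ and $h\in\mathbb R^n$, define
$$Z=\Big(p\,\Pi B+\frac{\mathbf 1h^\top}m\Big)\Big(I-\frac{a\mathbf 1^\top}{\mathbf 1^\top a}\Big),\qquad h_i'=\frac{y_i}{\phi'(0)}-\sum_jG_0(z_{ji}).$$
Then $Za=0$. If $a^\top h=0$, the column sums of $Z$ are the $h_i$. So $Z$ interpolates whenever $h'=h$ and $a^\top h=0$.

For $\|h\|_\infty\le C_1$, we have $z_{ji}=pB_{ji}+O(1/m)$. Consequently
$$h_i'=\frac{y_i}{\phi'(0)}-k_iG_0(p)+O(1/m),\qquad a^\top h'=\big(G_0(p_*)-G_0(p)\big)\sum_ia_ik_i+O(n/m).$$
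Choose $C_1$, then $C_2$, then $m_0$ sufficiently large. On the box $\|h\|_\infty\le C_1$, $|p-p_*|\le C_2/m$, we then have $\|h'\|_\infty\le C_1$. Moreover, $a^\top h'$ is positive when $p$ is at its left endpoint and negative when $p$ is at its right endpoint.

Apply Brouwer's theorem to $(h,p)\mapsto(h',p+a^\top h')$, with the last coordinate clipped to its interval. The endpoint signs force $a^\top h=0$ at a fixed point, so we obtain an interpolant. Each of its entries has $W=O(m^{-2})$, and $\sum_{i,j}E_0(z_{ji})=O(n)$. Since $1-a_i\le1/m$, we get $\Delta=O(n/m)$.

**Step 2: the spikes are spread out.** Let $S(\theta)\le S_*+n/m$, so that $\Delta=O(n/m)$. Call an entry a spike if it lies in $K$. Write $Z=P+V$, where $P$ contains the spikes and $V$ the other entries. By (11),
$$\|V\|_F^2+\sum_{i,j}|G_0(V_{ji})|=O(n/m).$$
By (12), there are $\Theta(n)$ spikes. In particular, $\|Z\|_F^2=O(n)$.

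Let $r_j$ count the spikes in row $j$. The equation $Za=0$ gives $r_j\le C\sqrt n\,\|V_{j\cdot}\|$, so $\sum_jr_j^2=O(n^2/m)$. Rows with $r_j>Ln/m$ therefore contain $O(n/L)$ spikes in total.

Let $s_i$ count the spikes in column $i$. The equation $\sum_j\phi(z_{ji})=y_i$ gives $s_i\le\ell_i+\ell_i'$, where
$$\ell_i=C(1+\sqrt m\,\|V_{\cdot i}\|),\qquad\ell_i'=C\sum_j|G_0(V_{ji})|.$$
Here $\sum_i\ell_i^2=O(n)$ and $\sum_i\ell_i'=O(n/m)$. If $s_i>L$, then $s_i\le4\ell_i^2/L+2\ell_i'$. Such columns therefore contain $O(n/L+n/m)$ spikes.

Fix a large constant $L$ and delete these rows and columns. The remaining submatrix $P'$ of $P$ has $\|P'\|_F^2\ge cn$. Its squared operator norm is at most its largest row sum times its largest column sum, which is $O(n/m)$. By the Eckart–Young theorem, any $Y$ of rank $r$ satisfies
$$\|Z-Y\|_F\ge\sqrt{(cn-Crn/m)_+}-\|V\|_F .$$
The right side is $\Omega(\sqrt n)$ when $r/m$ is small and $m$ is large, as required.

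**Step 3: two neurons suffice.** For $w\in a^\perp$, put $w'=\psi(y-\phi(w))$. We need a choice of $w$ with $a^\top w'=0$.

Choose $v\in a^\perp$ supported exactly on the positive labels, and take $w=Rv$ with $R\to\infty$. Since $\psi'$ vanishes at infinity, $w_i'+w_i\to0$ on that support. Hence $a^\top w'\to-\psi(1)\sum_{y_i=-1}a_i<0$. Using the negative labels instead gives a positive limit. The intermediate value theorem on $a^\perp$ completes the proof. ∎

## D Proof of Theorem 3.6

**Step 1: a stable spike.** For $z>0$, let
$$w(z)=1/\phi'(0)-1/\phi'(z),\qquad\vartheta(z)=2\phi''(z)/w(z).$$
Since $\vartheta\to\infty$ at infinity, there is $p_0>0$ with $\vartheta'(p_0)>0$. By (3),
$$H_t'(\phi(z))-H_t'(0)=w(z)(\vartheta(z)-t).$$
Differentiating shows that $H_t''(\phi(p_0))>0$ at $t=\vartheta(p_0)$.

Define $q_0$ by $\zeta^\circ=(p_0,q_0,\dots,q_0)\in\mathcal C_1$, and define $t^\circ$ by $H'_{t^\circ}(\phi(p_0))=H'_{t^\circ}(\phi(q_0))$. As $m\to\infty$, we have $q_0,b\to0$ and $t^\circ\to\vartheta(p_0)$. So for $m\ge m_0(\phi)$, Assumption 3.2 holds, and:

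- $H_{t^\circ}''$ is positive at $\phi(p_0)$ and at $\phi(q_0)$;
- $H_t''(\pm1/m)>0$ for $0\le t\le4t^\circ$;
- $p_0>b$, so $G^\circ=G(\zeta^\circ)>0$ by (5).

**Step 2: an approximate solution.** Put $\tau_0=\frac12\sqrt{\log n}$ and $N_0=\lfloor mbT/(G^\circ\tau_0)\rfloor$. By (6), there are $n^{7/8-o(1)}$ indices with $y_i=1$ and $1<a_i/\tau_0\le1+(\log n)^{-1/2}$. Choose any set $I$ of $N_0$ such indices.

Let $Z^\circ$ have column $\zeta^\circ$ for $i\in I$, and column $y_ib\mathbf 1$ otherwise. Then
$$\|Z^\circ a\|=O(\tau_0N_0),\qquad\mathbf 1^\top Z^\circ a=o(\tau_0N_0). \tag{13}$$

We use the coordinates $u_i=\phi(z_i)$. Let $\mathcal U$ be the convex set defined by $\mathbf 1^\top u_i=y_i$ and $\|u_i-u_i^\circ\|\le r$ for all $i$. For $\mu\in\mathbb R^m$ with $\|\mu\|\le r'$, define
$$\mathcal A(Z,\mu)=S(Z)+\frac{\langle t^\circ\mathbf 1+\mu,Za\rangle}{\tau_0}=\sum_{i,j}H_{(t^\circ+\mu_j)a_i/\tau_0}(u_{ji}).$$
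Recall that $a_i/\tau_0\le3$. By Step 1, for small constants $r,r'$ and large $n$, each column term is strongly convex and smooth on $\mathcal U$, with uniform constants. Its gradient at $u_i^\circ$, projected onto $\mathbf 1^\perp$, is
$$\nabla_i=\frac{a_i\,\Pi\mu}{\tau_0\phi'(b)}\quad(i\notin I),\qquad\nabla_i=\Pi\big(\mu/\phi'(\zeta^\circ)\big)+o(1)\quad(i\in I).$$
Take $r'$ small relative to $r$. Then the unique minimizer $Z(\mu)$ of $\mathcal A(\cdot,\mu)$ on $\mathcal U$ has $\|u_i-u_i^\circ\|\le r/2$ for all $i$.

**Step 3: an exact solution.** Let $\mathcal D(\mu)=\min_{\mathcal U}\mathcal A(\cdot,\mu)$. One short gradient step, and strong convexity, give respectively
$$c\sum_i\|\nabla_i\|^2\le\mathcal A(Z^\circ,\mu)-\mathcal D(\mu)\le C\sum_i\|\nabla_i\|^2 .$$
Together with (13), this yields
$$\mathcal D(\mu)-\mathcal D(0)\le CN_0\|\Pi\mu\|-\frac{cn}{\tau_0^2}\|\Pi\mu\|^2-cN_0\big\|\Pi(\mu/\phi'(\zeta^\circ))\big\|^2+o(N_0).$$
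Half of the second term absorbs the first, at a cost $O(N_0^2\tau_0^2/n)=O(1)$. Also $n/\tau_0^2\gg N_0$. The form $\|\Pi\mu\|^2+\|\Pi(\mu/\phi'(\zeta^\circ))\|^2$ is positive definite, because $\phi'(\zeta^\circ)$ is not constant. Hence $\mathcal D(\mu)<\mathcal D(0)$ on the sphere $\|\mu\|=r'$.

The concave function $\mathcal D$ therefore has an interior maximizer $\mu$. By symmetry and averaging, we may take $\mu_2=\dots=\mu_m$. Danskin's theorem gives $Z(\mu)a=\tau_0\nabla\mathcal D(\mu)=0$, so $Z(\mu)$ is an interpolant.

**Step 4: its properties.** By uniqueness, rows $2,\dots,m$ coincide. For small $r$, a column in $I$ and a column outside $I$ are linearly independent. Since $X$ has rank $d$, the matrix $Z$ determines $\theta$. This proves property 1.

Suppose that $Df^\top v=0$ with $v\ne0$. Then $v_i\phi'(z_{ji})=\lambda_ja_i$ for some nonzero $\lambda\in\mathbb R^m$. All vectors $\phi'(z_i)$ with $a_i\neq0$ would then be parallel, which is false for small $r$. So $Df$ has rank $n$. On interpolants $S=\mathcal A$, so strong convexity gives quadratic growth of $S$ along $\mathcal M$. This proves property 2.

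For property 3, use the multiplier and defect of Appendix B. Each $i\in I$ has $t_i\le0.6\,t_+$, so (7) gives $\Delta_i\ge0.4E(z_i)\ge c$. Thus $S-S_*\ge cN_0-o(1)$.

Different sets $I$ give different minimizers, and there are at least $n^{N_0/4}$ choices. Since $N_0=(2mb/G^\circ+o(1))\sqrt{\chi n/\log n}$, the theorem follows. ∎

## E Proof of Theorem 3.7

An instance of 3-Partition consists of integers $c_1,\dots,c_{3k}\in(B/4,B/2)$ with sum $kB$. Deciding whether they split into $k$ groups of sum $B$ is NP-complete, even when $B$ is polynomially bounded in $k$ (Garey and Johnson, 1979). We may assume that $k$ is large.

Take any polynomially bounded width $m\ge k$. Set $d=3k+1$, $n=d+1$ and $c_d=B$. Put $\mu_i=1$ for $i<d$, and $\mu_d=m-k$. A partition exists if and only if some $M\in\{0,1\}^{m\times d}$ satisfies
$$\sum_jM_{ji}=\mu_i\quad\text{for all }i,\qquad\sum_iM_{ji}c_i=B\quad\text{for all }j. \tag{14}$$

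**Step 1: double wells.** For $s\in[1,2]$, expansion gives
$$9\Big(z^2-sz+\frac13-\frac{s^2}2\Big)^2=\phi'(z)^2-18s\,\phi(z)+(9s^3+12s)z+\text{const}. \tag{15}$$
The roots are $\frac12\big(s\pm\sqrt{3s^2-4/3}\big)$. The larger exceeds $1$, and the smaller lies in $(-1,-0.1)$.

The function $(9s^3+12s)\sqrt{3s^2-4/3}$ increases from below $30$ to above $120$ on $[1,2]$. For $i\le d$, choose $s_i$ at which it equals $120c_i/B$. Let $W_i$ be the corresponding quartic, let $p_i>q_i$ be its roots, and put $a_i=9s_i^3+12s_i\in[21,96]$. Then
$$a_i(p_i-q_i)=120c_i/B. \tag{16}$$

Define
$$a_n=\Big(\sum_{i\le d}a_i^2\Big)^{1/2},\qquad x_n=-\frac1{a_n}\sum_{i\le d}a_ie_i,\qquad\zeta=-\frac{120+\sum_{i\le d}a_iq_i}{a_n}.$$
With $x_i=e_i$ for $i\le d$, we have $\sum_{i\le n}a_ix_i=0$. Both $a_n$ and $\zeta$ are $\Theta(\sqrt d)$. The labels are
$$y_i=\mu_i\phi(p_i)+(m-\mu_i)\phi(q_i)\quad(i\le d),\qquad y_n=m\phi(\zeta).$$

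For the last point we use a single well, $W_n(z)=9(z-\zeta)^2(z^2+\alpha z+\beta)$, where
$$\alpha=\frac{2\zeta}3-\frac{a_n}{9(3\zeta^2+1)},\qquad\beta=\frac23+2\alpha\zeta-\zeta^2 .$$
Expansion gives $W_n=\phi'^2+9(\alpha-2\zeta)\phi+a_nz+\text{const}$. Since $\beta-\alpha^2/4=2\zeta^2/9+O(1)$, we have $W_n(z)\ge(z-\zeta)^2$ for large $d$.

Summing these identities over all entries cancels the linear terms. So for every $\theta$,
$$\sum_{i,j}W_i(z_{ji})=S(\theta)-S_0+\sum_i\lambda_i(f_i(\theta)-y_i), \tag{17}$$
where $S_0$ and the $\lambda_i$ are polynomially bounded numbers that do not depend on $\theta$.

Suppose $M$ solves (14), and put $\theta^*_{ji}=q_i+M_{ji}(p_i-q_i)$. By (16), $z_{jn}=\zeta$ for every $j$. Thus $\theta^*$ interpolates, and $S(\theta^*)=S_0$.

**Step 2: rational data.** Write $\tilde O$ to hide fixed polynomials in $mBd$, and take $\epsilon=(mBd)^{-C}$ for a large constant $C$. Replace the labels by rationals, and $x_n$ by a rational unit vector, each within $\epsilon$ of its exact value. Bisection and stereographic projection do this in polynomial time.

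Suppose a partition exists. For the exact data, the entries of $Df(\theta^*)^\top v$ are
$$v_i\phi'(\theta^*_{ji})-v_n\phi'(\zeta)a_i/a_n .$$
Assume that all of them have absolute value at most $1$. Column $1$ contains both $p_1$ and $q_1$, and $\phi'(p_1)-\phi'(q_1)\ge3$, so $v_1=O(1)$. It follows that $v_n\phi'(\zeta)/a_n=O(1)$, and then that $\|v\|_\infty=O(1)$.

The least singular value of $Df(\theta^*)$ is therefore $\Omega(n^{-1/2})$. Nearby derivatives with respect to the parameters and the data are $\tilde O(1)$. By Lemma A.1, the rational data have an interpolant within $\tilde O(\epsilon)$ of $\theta^*$. For those data, $S_*\le S_0+\tilde O(\epsilon)$.

**Step 3: decoding.** Still assuming that a partition exists, let $\theta$ satisfy the two inequalities of the theorem. The residual term in (2) has absolute value at most $12\sqrt{m\epsilon}\,\|Z\|_F\le12\sqrt{m\epsilon}\,S$. Hence $S(\theta)\le S_0+\tilde O(\sqrt\epsilon)$, and in particular $\|\theta\|=\tilde O(1)$.

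Returning to the exact data changes $S$ and the residuals by $\tilde O(\epsilon)$. So (17) gives $\sum_{i,j}W_i(z_{ji})=\tilde O(\sqrt\epsilon)$. Every $\theta_{ji}$ is then within $\tilde O(\epsilon^{1/4})$ of $p_i$ or $q_i$, and every $z_{jn}$ is within $\tilde O(\epsilon^{1/4})$ of $\zeta$.

Put $M_{ji}=1$ if $\theta_{ji}>1/2$, and $M_{ji}=0$ otherwise. The small residuals imply the first equations of (14) up to $\tilde O(\epsilon^{1/4})$. The estimate on $z_{jn}$ and (16) imply the second equations to the same accuracy. Both sides of each equation are integers, so (14) holds exactly when $C$ is large.

If no partition exists, no matrix satisfies (14). Rounding the output and checking (14) therefore decides 3-Partition.

**Step 4: interpolation is easy.** The neuron $(\psi(y_1),\dots,\psi(y_d))$ fits the first $d$ labels. Add the three neurons $r(e_1+e_2)$, $-re_1$ and $-re_2$. Together they compute
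$$v\mapsto3r^3v_1v_2(v_1+v_2),$$
which vanishes at every $e_i$. The first two coordinates of $x_n$ are negative, so a unique $r$ fits the last label. Set the remaining neurons to zero. Every instance of the reduction thus has an explicit interpolant with four neurons. ∎
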